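# A SHORT PROOF OF THE STABILITY OF CONVERGENT CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive continuous convex function on a Banach space, all of whose minimizing sequences converge to its minimizer. Consider a descent field which is Lipschitz on bounded sets and whose trajectories approach the minimizer uniformly on sublevel sets. Aizicovici, Reich and Zaslavski proved that this convergence is stable under passage to nearby descent fields, which need not be continuous. We give a short, self-contained proof of their theorem. A single Picard iteration, started at the perturbed trajectory, replaces both the global existence theorem and the Gronwall estimate of the original argument.

## 1. Introduction

A continuous descent method seeks the minimum of a function by following a vector field along which the function does not increase. For convex functions on Banach spaces, Reich and Zaslavski established the generic convergence of discrete descent methods in [6] and of continuous ones in [7]. The latter paper requires the function to be Lipschitz on bounded sets, a restriction which Aizicovici, Reich and Zaslavski removed in [1]. These authors then proved a stability theorem for convergent methods [2, Theorem 1.3], and later treated approximate solutions in [3]. The purpose of this note is to simplify the proof of the stability theorem, with the same hypotheses and conclusion.

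We work in the setting of [2]. Thus $(X,\|\cdot\|)$ is a Banach space and $f:X\to\mathbb R$ is continuous and convex, with the following properties:

- **C(i)** $f(z)\to\infty$ as $\|z\|\to\infty$;
- **C(ii)** $f$ attains its infimum at a point $\bar x\in X$;
- **C(iii)** every sequence $\{z_k\}\subset X$ with $f(z_k)\to f(\bar x)$ converges to $\bar x$.

We write $B(z,r)$ for the closed ball with center $z$ and radius $r$, and put $B(r)=B(0,r)$. The directional derivative of $f$ is
$$f^0(z,u)=\lim_{h\to0^+}\frac{f(z+hu)-f(z)}{h},\qquad z,u\in X.$$

Let $\mathcal A$ consist of the mappings $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(z,Vz)\le0$ for every $z\in X$. It carries the topology of uniform convergence on bounded sets. Let $\mathcal A_l$ consist of those $V\in\mathcal A$ which are Lipschitz on bounded sets. The convergent methods form the class $\mathcal F_*$ of those $V\in\mathcal A_l$ for which the following holds:

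**(P1)** Given $\eta,n>0$, there is $\tau>0$ such that every differentiable $y:[0,\infty)\to X$ with $|f(y(0))|\le n$ and $y'=Vy$ on $[0,\infty)$ meets $B(\bar x,\eta)$ at some time in $[0,\tau]$.

**Theorem 1.1** ([2, Theorem 1.3]). *For every $V\in\mathcal F_*$ and all $n,\epsilon>0$, one can find $\tau>0$ and a neighborhood $\mathcal U$ of $V$ in $\mathcal A$ with the following property. If $W\in\mathcal U$, $T\ge\tau$, and $x\in W^{1,1}(0,T;X)$ satisfies*
$$x'(t)=Wx(t)\ \text{ for a.e. } t\in[0,T],\qquad |f(x(0))|\le n,\tag{1.1}$$
*then $\|x(t)-\bar x\|\le\epsilon$ for all $t\in[\tau,T]$.*

As in [2], we find a trajectory $y$ of $V$ close to $x$, apply (P1) to $y$, and use the monotonicity of $f\circ x$ to keep $x$ near $\bar x$ afterwards. The work lies in the first of these steps, since (P1) applies only to trajectories defined on the whole half-line. In [2] this step takes two separate arguments: $y$ is supplied by the global existence theorem of [1, Section 3], and is then compared with $x$ by Gronwall's inequality.

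Here we construct $y$ from $x$ itself. One exponential series shows both that $y$ exists on $[0,\infty)$ and that it is close to $x$ on $[0,\tau]$. We need no local existence theorem, no continuation of solutions and no Gronwall inequality. In fact, no result on differential equations is quoted.

The two devices involved are classical. One is the truncation of a vector field by a scalar cutoff, which here has the advantage of preserving descent. The other, starting successive approximations at an approximate solution, is familiar from Filippov's theorem on differential inclusions [4].

Section 2 records the monotonicity of $f$ along descent curves, and Section 3 contains the proof of Theorem 1.1.

## 2. An auxiliary result

A curve $x\in W^{1,1}(0,T;X)$ is absolutely continuous and differentiable almost everywhere, and $x(t)=x(0)+\int_0^tx'(s)\,ds$. We also use the standard fact that a continuous convex function on a Banach space is locally Lipschitz [5, Proposition 1.6]. The next observation is essentially [7, Proposition 3.1], in the form in which it is applied in [2]. We include its proof.

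**Proposition 2.1.** *If $x\in W^{1,1}(0,T;X)$ and $f^0(x(t),x'(t))\le0$ for a.e. $t\in[0,T]$, then $f\circ x$ is nonincreasing.*

*Proof.* Being locally Lipschitz, $f$ is Lipschitz on the compact set $x([0,T])$, so $f\circ x$ is absolutely continuous. At almost every $t$, both $x$ and $f\circ x$ are differentiable. Since $f$ is Lipschitz near $x(t)$, at such a point we have
$$f(x(t+h))=f\big(x(t)+hx'(t)\big)+o(h)\qquad\text{as }h\to0^+.$$
Hence $(f\circ x)'(t)=f^0(x(t),x'(t))\le0$ almost everywhere. ∎

## 3. Proof of Theorem 1.1

By C(i), there is $r>0$ with $\{f\le n\}\subset B(r)$. By C(iii) and the continuity of $f$, there are $c>f(\bar x)$ and $\eta>0$ with
$$B(\bar x,2\eta)\subset\{f\le c\}\subset B(\bar x,\epsilon).\tag{3.1}$$
Let $\tau$ be the time given by (P1) for $\eta$ and $n$.

Truncate $V$ by setting
$$\widetilde Vz=\varphi(z)Vz,\qquad \varphi(z)=\min\big\{1,\max\{0,\,r+1-\|z\|\}\big\}.$$
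Then $\widetilde V=V$ on $B(r)$, and $f^0(z,\widetilde Vz)=\varphi(z)f^0(z,Vz)\le0$ for all $z$. Moreover, $\widetilde V$ has a global Lipschitz constant $L$. Indeed, $V$ is bounded and Lipschitz on $B(r+1)$, and for $\|z\|\le\|w\|$ we have
$$\widetilde Vz-\widetilde Vw=(\varphi(z)-\varphi(w))Vz+\varphi(w)(Vz-Vw),$$
where the first term vanishes unless $z\in B(r+1)$, and the second vanishes unless $z,w\in B(r+1)$. Put
$$\delta=\frac{\eta}{\tau e^{L\tau}},\qquad \mathcal U=\{W\in\mathcal A:\ \|Wz-Vz\|\le\delta\text{ for all }z\in B(r)\}.$$

Now let $W\in\mathcal U$ and $T\ge\tau$, and let $x\in W^{1,1}(0,T;X)$ satisfy (1.1). Define continuous curves $y_k:[0,\infty)\to X$ by
$$y_0(t)=x(\min\{t,\tau\}),\qquad y_{k+1}(t)=x(0)+\int_0^t\widetilde Vy_k(s)\,ds,\tag{3.2}$$
and let $\rho(t)=\max_{0\le s\le t}\|y_1(s)-y_0(s)\|$. By Proposition 2.1, $x$ stays in $\{f\le n\}\subset B(r)$. Hence $y_1(t)-y_0(t)=\int_0^t(Vx(s)-Wx(s))\,ds$ for $t\le\tau$, and so $\rho(\tau)\le\delta\tau$.

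Since $\widetilde V$ is $L$-Lipschitz and $\rho$ is nondecreasing, induction on $k$ in (3.2) gives
$$\|y_{k+1}(t)-y_k(t)\|\le\rho(t)\,\frac{(Lt)^k}{k!},\qquad t\ge0,\quad k\ge0.$$
Summing over $k$, we see that $y_k$ converges to a continuous curve $y:[0,\infty)\to X$, uniformly on bounded intervals, and that
$$\|y(t)-x(t)\|\le\rho(\tau)e^{L\tau}\le\eta,\qquad t\in[0,\tau].\tag{3.3}$$

Letting $k\to\infty$ in (3.2) shows that $y$ is continuously differentiable, with $y(0)=x(0)$ and $y'=\widetilde Vy$. By Proposition 2.1, applied on each bounded interval, $y$ also stays in $\{f\le n\}$, where $\widetilde V=V$. Thus $y'=Vy$ on $[0,\infty)$, and (P1) provides $t_0\in[0,\tau]$ with $\|y(t_0)-\bar x\|\le\eta$.

By (3.3), $x(t_0)\in B(\bar x,2\eta)$. Since $f\circ x$ is nonincreasing, the first inclusion in (3.1) yields $f(x(t))\le f(x(t_0))\le c$ for all $t\in[\tau,T]$. The second inclusion then gives $\|x(t)-\bar x\|\le\epsilon$ for these $t$. ∎
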